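# Limits of change point patterns: phase transitions of the Gaussian likelihood ratio curve at windows $h=p,\ p^3,\ p^7,\dots$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a change in the mean of independent $\mathcal N(\cdot,I_p)$ vectors at the centre of a record of length $2Lh$, using only the sliding likelihood ratio curve with half-window $h$. The number $L$ is fixed and $h,p\to\infty$. When $p^{2^k-1}\ll h\ll p^{2^{k+1}-1}$, we find the exact limiting power of the best such test. For $L>2^k$, its signal-to-noise ratio is between $2^k$ and $2^{k+1}$ times that of a single likelihood ratio. Convolution with a pattern is optimal when $h\ll p$, and strictly suboptimal when $h\gg p$ and $L\ge3$.

## 1 Introduction

A sliding window detector works in two stages. It first compresses the data into a curve, with one Likelihood Ratio Test (LRT) value per window position. It then searches this curve for the trace of a change. This raises two questions. How small a change can the best second stage detect? Is a linear filter enough? We study them for independent observations
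$$
Y_i\sim\begin{cases}\mathcal N(\theta-\mu/2,\,I_p), & -Lh<i\le 0,\\ \mathcal N(\theta+\mu/2,\,I_p), & 0<i\le Lh,\end{cases}
$$
where $2h$ is the window size and $L\ge2$ is a fixed integer.

Buzun and Avanesov (2017) convolve the square root of the LRT curve with a *change-point pattern*. For the triangle pattern at a given position, their Theorem 2 states that a normalised jump of order $p^{1/4}\log^{1/4}h$, plus a likelihood approximation error, suffices for detection with fixed error probabilities. They give no lower bound. Cheng et al. (2020) derive matched filters for several other two-sample curves, and explicitly make no optimality claim.

Lower bounds are known for tests that see the raw data; see Enikeeva and Harchaoui (2019), and Liu, Gao and Samworth (2021), who find the sharp constant for dense changes. These bounds do not measure what the first stage discards. With raw data the squared detectable jump decreases like $1/L$. We show that with the curve alone, and $h$ polynomial in $p$, the gain from a longer record is bounded. We know of no earlier bound of this kind.

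The best possible gain is a *staircase* function of $\log h/\log p$, with steps at $1,3,7,15,\dots$ (a given step is present once $L$ is large enough). The mechanism is as follows. The curve records the squared lengths of certain vectors $Z_t$. The local covariances of its increments contain inner products $\langle Z_t,Z_{t+jh}\rangle$ with $|j|\le2$, which become readable when $h\gg p$. The local covariances of these inner products contain the lags $|j|\le6$, which become readable when $h\gg p^3$, and so on. The main work is to prove that no other feature of the curve helps.

The curve is the diagonal of a correlated Wishart matrix. Total variation thresholds for Wishart matrices are due to Jiang and Li (2015) and Bubeck et al. (2016). Chételat and Wells (2019) found an infinite sequence of transitions for the law of the full matrix, and Brennan, Bresler and Huang (2021) treated subsets of its off-diagonal entries. Those results concern Gram matrices of independent vectors and do not cover our problem.

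We borrow two ideas. Our estimator iterates the noise-corrected realised variance of Zhou (1996). The square-root loss in one such step is familiar from Gloter and Jacod (2001) and Vetter (2015). Our lower bound steers one process towards another at a small entropy cost, as in the asymptotic couplings of Hairer (2002). Here the steering acts on several time scales and makes the two observed curves exactly equal.

Section 2 defines the tests, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2 Procedure

For $|t|\le(L-1)h$, the log-likelihood gain $T_h(t)$ from splitting the window at $t$ satisfies
$$
2T_h(t)=\|Z_t\|^2,\qquad Z_t=\frac1{\sqrt{2h}}\Big(\sum_{t<i\le t+h}Y_i-\sum_{t-h<i\le t}Y_i\Big).\tag{T}
$$
The law of the curve $(T_h(t))_t$ depends on the means only through the normalised jump $\Delta=\sqrt{h/2}\,\|\mu\|$. We write $\mathbb P_\Delta$ for the alternative and $\mathbb P_0$ for the null.

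A *curve test* is any measurable function $\psi\in[0,1]$ of the whole curve. A *pattern test* rejects when
$$
\mathrm{TP}=\sum_tP(t)\sqrt{2T_h(t)}\tag{TP}
$$
exceeds its null $(1-\alpha)$-quantile. The pattern $P$ is any nonzero real vector, and may depend on $h$ and $p$.

Throughout, $L\ge2$, $k\ge0$ and $\alpha\in(0,1)$ are fixed, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$
h,p\to\infty,\qquad \Delta^2/\sqrt{2p}\to\kappa\in(0,\infty).\tag{As}
$$

To state the constants, define on $(-L,L]$ the window and the step
$$
g_x=\tfrac1{\sqrt2}\big(1_{(x,x+1]}-1_{(x-1,x]}\big),\qquad f=\tfrac1{\sqrt2}\big(1_{(0,L]}-1_{(-L,0]}\big).
$$
Then $\langle g_x,f\rangle=\Lambda(x):=(1-|x|)_+$ and $\langle g_x,g_y\rangle=\rho(x-y)$, where
$$
\rho(x)=\begin{cases}1-3|x|/2,&|x|\le1,\\ |x|/2-1,&1\le|x|\le2,\\0,&|x|\ge2.\end{cases}
$$
Let $\mathcal I=\{-L+1,\dots,L-2\}$ and $r_k=2^{k+1}-2$. Write $\odot$ for the symmetrised tensor product. In $L^2((-L,L]^2)$ put
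$$
\mathcal V_k=\overline{\operatorname{span}}\{g_{a+s}\odot g_{b+s}:\ a,b\in\mathcal I,\ |a-b|\le r_k,\ 0\le s\le1\},
$$
$$
J_k=\|\operatorname{Proj}_{\mathcal V_k}(f\otimes f)\|.\tag{J}
$$

## 3 Main results

All statements refer to the Gaussian model above, under (As).

**Theorem 1 (Lower bound).** If $h/p^{2^{k+1}-1}\to0$, every sequence of curve tests with $\limsup\mathbb E_0\psi\le\alpha$ satisfies
$$
\limsup\mathbb E_\Delta\psi\le\Phi(\kappa J_k-z_\alpha).
$$

**Theorem 2 (Attainability).** If $h/p^{2^k-1}\to\infty$, there are curve tests with
$$
\mathbb E_0\psi\to\alpha,\qquad \mathbb E_\Delta\psi\to\Phi(\kappa J_k-z_\alpha).
$$

**Theorem 3 (Height of the steps).** For every $L$ one has $J_k\le2^{k+1}$. If $L>2^k$, then $J_k>2^k$, and hence $J_0<J_1<\dots<J_k$.

The next theorem shows that patterns never leave the lowest step.

**Theorem 4 (Patterns).** With no relation assumed between $h$ and $p$, any sequence of pattern tests has power $\Phi(\kappa\,e(P)-z_\alpha)+o(1)$, where
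$$
e(P)=\frac{\sum_tP(t)\Lambda^2(t/h)}{\big(\sum_{s,t}P(s)P(t)\rho^2((s-t)/h)\big)^{1/2}}\le J_0.
$$
There are patterns with $e(P)\to J_0$.

**Remark.**

1. Let $p^{2^k-1}\ll h\ll p^{2^{k+1}-1}$ and $\alpha+\beta<1$. The smallest jump that a curve test detects with level $\alpha$ and power $1-\beta$ is
$$
\Delta=(1+o(1))\,(2p)^{1/4}\sqrt{\frac{z_\alpha+z_\beta}{J_k}}.
$$
So in this model the logarithm in the bound of Buzun and Avanesov can be removed. The factor $p^{1/4}$ cannot, and its constant stays bounded away from zero for all fixed $L$.

2. On raw data, the LRT with half-window $Lh$ has limiting power $\Phi(\kappa L-z_\alpha)$, by Lemma 1 below. For $h\asymp p^\gamma$, Theorems 1 and 3 cap the factor $L$ at $2(1+\gamma)$ for every curve test.

3. Theorem 1 also covers curve tests that scan over unknown positions. Theorem 2 uses the position.

4. A bootstrap critical value uses the raw data. Theorem 4 still applies if, under $\mathbb P_\Delta$, this value differs from the exact quantile by $o_{\mathbb P}(1)$ null standard deviations.

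5. At a critical scale $h\asymp p^{2^k-1}$, $k\ge1$, the theorems place the best power between the values given by $J_{k-1}$ and $J_k$. We do not determine it there.

## 4 Examples

**No pattern.** For $P(t)=1\{t=0\}$ one has $e(P)=1$.

**The triangle.** The pattern of Buzun and Avanesov is $P(t)=P_\circ(t/h)$, with $P_\circ(x)=(\frac12-|x|)1\{|x|\le1\}$. Here $\int P_\circ\Lambda^2=1/6$, and
$$
(P_\circ*P_\circ)(x)=\begin{cases}\frac16-\frac x4-\frac{x^2}2+\frac{x^3}2,&0\le x\le1,\\[2pt] \frac y4-\frac{y^2}2+\frac{y^3}6,&y=2-x\in[0,1].\end{cases}
$$
Hence $\int(P_\circ*P_\circ)\rho^2=2(\frac7{320}-\frac7{2880})=\frac7{180}$, and
$$
e(P)\to\sqrt{5/7}<1.
$$
In high dimension and at a given position, the triangle is thus less powerful than no pattern. This does not contradict their simulation, which has $p=5$ and maximises over positions.

**The first nonlinear gain.** The analogue of $Z_0$ for half-window $2h$ is $(Z_{-h}+2Z_0+Z_h)/\sqrt2$. Its squared length involves only inner products at lags up to $2h$. When $h\gg p$ and $L\ge3$, Lemma 4 recovers it from the curve to accuracy $o_{\mathbb P}(\sqrt p)$. This already gives the factor $2$, which no pattern exceeds.

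For $L\ge5$, the beginning of the staircase is:

| Window | Lags recovered, in units of $h$ | Best pattern | Best curve test |
|---|---|---|---|
| $1\ll h\ll p$ | $0$ | $J_0$ | $J_0\in(1,2]$ |
| $p\ll h\ll p^3$ | up to $2$ | $J_0$ | $J_1\in(2,4]$ |
| $p^3\ll h\ll p^7$ | up to $6$ | $J_0$ | $J_2\in(4,8]$ |

## 5 Appendix

We take $\theta=0$. Norms of matrices and linear maps are Hilbert–Schmidt unless stated otherwise. Constants in $\lesssim$ do not depend on $h$, $p$ or the time index.

### 5.1 Quadratic statistics

For a symmetric kernel $K$ that is constant on the squares of the grid $h^{-1}\mathbb Z^2$, put
$$
S(K)=\frac1{h\sqrt{2p}}\sum_{i,j}K(i/h,j/h)\big(\langle Y_i,Y_j\rangle-p\,1\{i=j\}\big).
$$

**Lemma 1.**

(a) Let $\|K\|=1$, where $K$ may depend on $h,p$. Then $S(K)\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$, and $S(K)-\kappa\langle K,f\otimes f\rangle\Rightarrow\mathcal N(0,1)$ under $\mathbb P_\Delta$.

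(b) If events invariant under a common rotation of all $Y_i$ have $\mathbb P_0$-probability tending to zero, so does their $\mathbb P_\Delta$-probability.

*Proof.* (a) Under $\mathbb P_0$, $S(K)$ is a sum of $p$ independent centred Gaussian quadratic forms. Each has variance $1/p$ and fourth moment $O(p^{-2})$, so Lyapunov's theorem applies.

Under $\mathbb P_\Delta$, take $\mu$ along the first axis. This adds $\Delta f(i/h)/\sqrt h$ to the first coordinate of $Y_i$. It changes $S(K)$ by $(\Delta^2\langle K,f\otimes f\rangle+2\Delta\zeta)/\sqrt{2p}$, where $\zeta$ is centred normal with variance at most $\|f\|^2=L$.

(b) For invariant events we may average $\mathbb P_\Delta$ over the direction of $\mu$. Let $v,v'$ be independent uniform unit vectors. The likelihood ratio of the mixture has null second moment
$$
\mathbb E\exp(L\Delta^2\langle v,v'\rangle)\le\exp(L^2\Delta^4/2p)=O(1).
$$
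Apply the Cauchy–Schwarz inequality. ∎

### 5.2 Pattern statistics

*Proof of Theorem 4.* Expand the even function $\|z\|=\sum_{j\ge0}\chi_j(z)$, where $\chi_j$ lies in the Hermite chaos of degree $2j$ for a standard normal $z\in\mathbb R^p$. Put $c_j=\mathbb E\chi_j^2$.

Rotation invariance and $\operatorname{Cov}(\|z\|,\|z\|^2)=\mathbb E\|z\|$ give
$$
\chi_1=\sqrt{c_1}\,\frac{\|z\|^2-p}{\sqrt{2p}},\qquad c_1=\frac{(\mathbb E\|z\|)^2}{2p}\to\frac12.
$$
The gradient of the norm has length one, so $\sum_j2jc_j=1$. Therefore $\sum_{j\ge2}jc_j\to0$.

The function $\rho^{2j}$ is bounded by one and supported in $[-2,2]$, and its derivative has total variation $O(j)$. Hence $|\widehat{\rho^{2j}}(\omega)|\lesssim j/(1+\omega^2)$, uniformly in $j$. On the other hand, $\hat\rho(\omega)=8\sin^4(\omega/2)/\omega^2\ge0$, so
$$
\widehat{\rho^2}(\omega)\ge\frac1{2\pi}\int_1^2\hat\rho(v)\hat\rho(\omega-v)\,dv\gtrsim\frac1{1+\omega^2}.
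$$

Let $K_P=\sum_tP(t)\,g_{t/h}\otimes g_{t/h}\in\mathcal V_0$. Its norm is the denominator of $e(P)$, which is positive by the last bound. Mehler's formula and Fourier inversion yield
$$
\operatorname{Var}_0\Big(\sum_tP(t)\sum_{j\ge2}\chi_j(Z_t)\Big)=\sum_{j\ge2}c_j\sum_{s,t}P(s)P(t)\rho^{2j}\Big(\frac{s-t}h\Big)\lesssim\|K_P\|^2\sum_{j\ge2}jc_j.
$$
Thus
$$
\frac{\mathrm{TP}-\mathbb E_0\mathrm{TP}}{\sqrt{c_1}\,\|K_P\|}=S\big(K_P/\|K_P\|\big)+o_{\mathbb P}(1)
$$
under $\mathbb P_0$, and also under $\mathbb P_\Delta$ by Lemma 1(b). Lemma 1(a) gives the power, since $e(P)=\langle K_P,f\otimes f\rangle/\|K_P\|\le J_0$.

Finally, finite combinations of the kernels $g_x\otimes g_x$ are dense in $\mathcal V_0$, and $x\mapsto g_x$ is continuous. Rounding to the grid shows that $\sup_Pe(P)\to J_0$. ∎

### 5.3 The constants $J_k$

*Proof of Theorem 3.* We have $f(u)f(v)=\frac12-1\{uv<0\}$ almost everywhere. Every element of $\mathcal V_k$ has integral zero and is supported in $|u-v|\le r_k+2=2^{k+1}$. So $f\otimes f$ has the same projection on $\mathcal V_k$ as
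$$
-1\{uv<0,\ |u-v|\le2^{k+1}\},
$$
whose norm is at most $2^{k+1}$.

Now let $w=2^k<L$. The truncated step is
$$
f_w=f\,1_{(-w,w]}=\sum_{|a|<w}(w-|a|)g_a.
$$
Since $2w-2=r_k$, the kernel $f_w\otimes f_w$ lies in $\mathcal V_k$. It has norm $w$ and is orthogonal to the residual $f\otimes f-f_w\otimes f_w$. The residual has inner product $-1/4$ with $g_{-w}\otimes g_{-w}\in\mathcal V_k$, so its projection is nonzero. Hence $J_k>w$. ∎

We also need a grid version of $\mathcal V_k$. For $m\ge3$, take $x=a+l/m$ and $y=b+l/m$ with $a,b\in\mathcal I$ and $|a-b|\le r_k$. Let $\mathcal V_{k,m}$ be spanned by
$$
g_x\odot g_y\quad(0\le l\le m),\qquad (g_{x+1/m}-g_x)\odot(g_{y+1/m}-g_y)\quad(0\le l<m).\tag{Vm}
$$
Let $J_{k,m}$ be the norm of the projection of $f\otimes f$ on $\mathcal V_{k,m}$.

**Lemma 2.** $\limsup_{m\to\infty}J_{k,m}\le J_k$.

*Proof.* Write a unit vector of $\mathcal V_{k,m}$ as $K=K_1+K_2$, according to the two types in (Vm). Then $K_1\in\mathcal V_k$. The kernel $K_2$ is supported on the union $\mathcal D_m$ of the squares of side $1/m$ whose two indices are congruent modulo $m$. This set has area $O(1/m)$.

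Extend $K_1$ by zero to the plane. Its mixed difference over the four squares around a grid point $(u,v)$ vanishes unless $u-v\in\mathbb Z$, because $g_x$ jumps only at $x$ and $x\pm1$. Apply this at the upper left corner of a square of $\mathcal D_m$. The other three squares lie outside $\mathcal D_m$, since $m\ge3$. Therefore
$$
\|K_1\|\le C\|K_11_{\mathcal D_m^c}\|=C\|K1_{\mathcal D_m^c}\|\le C
$$
with an absolute constant $C$, and $\|K_2\|\le C+1$.

Let $f^\perp$ be the component of $f\otimes f$ orthogonal to $\mathcal V_k$. Then
$$
\langle K,f\otimes f\rangle\le J_k+\langle K_2,f^\perp\rangle\le J_k+(C+1)\|f^\perp1_{\mathcal D_m}\|,
$$
and the last term tends to zero. ∎

### 5.4 The Gram process

Put $d=2L-2$. For $0\le i\le h$, let $\mathbf Z(i)$ be the $d\times p$ matrix with rows $Z_{ah+i}$, $a\in\mathcal I$, and let $\Gamma(i)=\mathbf Z(i)\mathbf Z(i)^\top$. Observing the curve means observing the diagonals of all the $\Gamma(i)$.

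From (T),
$$
Z_{t+1}-Z_t=(2h)^{-1/2}(Y_{t+1+h}-2Y_{t+1}+Y_{t+1-h}).
$$
Under $\mathbb P_0$, the increments of $\mathbf Z$ are therefore independent copies of $h^{-1/2}\Sigma^{1/2}\xi$. Here $\xi$ is a standard Gaussian $d\times p$ matrix, and $\Sigma_{ab}$ equals $3,-2,\frac12$ for $|a-b|=0,1,2$ and zero otherwise. The matrix $\Sigma$ is positive definite, because the second difference operator has full row rank.

Fix $m\ge1$ and put $t_l=\lfloor lh/m\rfloor$. Let $X$ be the $2Lm\times p$ matrix of the sums of $h^{-1/2}Y_i$ over the blocks $(ah+t_l,\,ah+t_{l+1}]$, where $-L\le a<L$ and $0\le l<m$.

The matrix $X$ determines every $\mathbf Z(t_l)$. Given $X$, the $m$ pieces of $\mathbf Z$ between these times are independent Gaussian random walk bridges. Their conditional law is the same under both hypotheses, because the mean is constant on each block.

After a shift of time, a bridge of length $N$ obeys, for $0\le i\le N-2$,
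$$
\mathbf Z(i+1)=A_i+\sigma_i\Sigma^{1/2}\xi_i,\qquad A_i=\beta_i\mathbf Z(i)+(1-\beta_i)\mathbf Z(N),\tag{Br}
$$
where
$$
\beta_i=1-\frac1{N-i},\qquad \sigma_i^2=\frac{\beta_i}h\asymp\frac1h.
$$
The $\xi_i$ are independent standard Gaussian matrices, independent of $X$.

For a $d\times p$ matrix $u$, define the linear map
$$
\mathcal L_u\xi=u\xi^\top\Sigma^{1/2}+\Sigma^{1/2}\xi u^\top.
$$
The entries of $\mathcal L_u\xi$ have covariance $\mathcal C(uu^\top)$, where
$$
\mathcal C(\Gamma)_{ab,a'b'}=\Gamma_{aa'}\Sigma_{bb'}+\Gamma_{ab'}\Sigma_{ba'}+\Gamma_{ba'}\Sigma_{ab'}+\Gamma_{bb'}\Sigma_{aa'}.\tag{Cov}
$$
Write $[\Gamma]_j$ for the band $|a-b|\le r_j$ of a symmetric matrix, with the other entries set to zero. In particular, $[\Gamma]_0$ is the diagonal. Let $\mathcal C_j$ be the restriction of $\mathcal C$ to pairs in this band.

**Lemma 3.** $\mathcal C_j(\Gamma)$ depends only on $[\Gamma]_{j+1}$. Conversely, there is a fixed linear map $\Theta_j$ with $\Theta_j\mathcal C_j(\Gamma)=[\Gamma]_{j+1}$.

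*Proof.* Since $\Sigma$ has bandwidth two, (Cov) involves only lags up to $2r_j+2=r_{j+1}$.

For the converse, let $0\le b'-a\le r_{j+1}$. If $b'-a\le2$, use $\mathcal C_{aa,b'b'}=4\Sigma_{ab'}\Gamma_{ab'}$. Otherwise choose $b\ge a$ and $a'=b+2\le b'$ with $b-a\le r_j$ and $b'-a'\le r_j$. Then (Cov) equals $\frac12(1+1\{a=b\}+1\{a'=b'\})\Gamma_{ab'}$. ∎

### 5.5 Recovery of inner products

Put $\bar\Gamma=(\rho(a-b))_{a,b\in\mathcal I}$ and
$$
u_i=\mathbf Z(i)/\sqrt p,\qquad G(i)=\sqrt p\,(u_iu_i^\top-\bar\Gamma).
$$

**Lemma 4.** Let $h/p^{2^k-1}\to\infty$ and fix $s\in[0,1)$. There is a function $\hat G$ of the curve such that $\hat G-[G(\lfloor sh\rfloor)]_k\to0$ in $\mathbb P_0$-probability.

*Proof.* Use (Br) with $m=1$ and $N=h$. All times below are at most $s_0h$, for a fixed $s_0\in(s,1)$. In this proof, $O(\delta)$ denotes a variable whose $L^q$ norm is at most $C_q\delta$ for every finite $q$.

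*Local expansion.* By (Br), each column of $\mathbf Z(i+w)-\mathbf Z(i)$ equals the corresponding column of $h^{-1/2}\Sigma^{1/2}(\xi_i+\dots+\xi_{i+w-1})$ plus $O(w/h)$. Hence $u_i=O(1)$, $u_{i+w}-u_i=O(\sqrt{w/h})$, and
$$
G(i+w)-G(i)=h^{-1/2}\mathcal L_{u_i}(\xi_i+\dots+\xi_{i+w-1})+O(w/h).\tag{Inc}
$$
To check (Inc), note that its remainder is $p^{-1/2}$ times a sum of $p$ i.i.d. column contributions, each $O(w/h)$. They are centred, because all other terms of (Inc) are. The Marcinkiewicz–Zygmund inequality gives the bound.

*Induction hypothesis.* Call a function $\eta(u;\xi_0,\dots,\xi_{w-1})$ a *noise of span $w$ and size $\varepsilon$* if, for all deterministic $u,u'$ and all finite $q$, it is centred and
$$
\|\eta(u)\|_{L^q}\le C_q\varepsilon(1+\|u\|)^C,
$$
$$
\|\eta(u)-\eta(u')\|_{L^q}\le C_q\varepsilon\|u-u'\|(1+\|u\|+\|u'\|)^C.
$$
For $j\le k$ we construct spans $w_j$ and functions $\hat G_j(i)$ of the curve such that, with $\delta_j=w_j/h$,
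$$
\hat G_j(i)=[G(i)]_j+\eta_j(u_i;\xi_i,\dots,\xi_{i+w_j-1})+O(\delta_j).\tag{Ind}
$$
Here $\eta_j$ is a noise of size $\sqrt{\delta_j}$, and is the same function for all $i$. For $j=0$, the diagonal is observed, so take $w_0=1$ and $\eta_0=0$.

*One product.* Assume (Ind), and write $w=w_j$ and $\delta=\delta_j$. Put $y_l=\hat G_j(i+lw)$ for $l=0,1,2,3$. Split the innovations from time $i$ into consecutive groups of length $w$, numbered from $0$. Define
$$
\gamma_l=h^{-1/2}\big[\mathcal L_{u_i}(\text{sum of group }l)\big]_j,\qquad \eta^{(l)}=\eta_j(u_i;\text{group }l).
$$
Group $l$ is independent of $(u_i,u_{i+lw})$, so replacing $u_{i+lw}$ by $u_i$ in the noise costs $O(\delta)$. Together with (Inc), this gives
$$
(y_3-y_0)\otimes(y_2-y_1)=(\gamma_0+\gamma_1+\gamma_2+\eta^{(3)}-\eta^{(0)})\otimes(\gamma_1+\eta^{(2)}-\eta^{(1)})+O(\delta^{3/2}).
$$
Given $u_i$, the pairs $(\gamma_l,\eta^{(l)})$ are centred and i.i.d. The product on the right thus has conditional mean
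$$
\mathbb E\,\gamma_1\otimes\gamma_1+\mathbb E\,\gamma_2\otimes\eta^{(2)}-\mathbb E\,\gamma_1\otimes\eta^{(1)}=\delta\,\mathcal C_j(u_iu_i^\top).
$$
Define
$$
\tilde G(i)=\sqrt p\,\Big(\delta^{-1}\Theta_j\big((y_3-y_0)\otimes(y_2-y_1)\big)-[\bar\Gamma]_{j+1}\Big).
$$
By Lemma 3 and Hölder's inequality,
$$
\tilde G(i)=[G(i)]_{j+1}+\zeta(u_i;\xi_i,\dots,\xi_{i+4w-1})+O(\sqrt{p\delta}),
$$
where $\zeta$ is a noise of size $\sqrt p$.

*Averaging.* Let $n=\lceil\sqrt{p/\delta}\,\rceil$ and
$$
\hat G_{j+1}(i)=\frac1n\sum_{l=0}^{n-1}\tilde G(i+4wl),\qquad w_{j+1}=4wn.
$$
Then $\delta':=\delta_{j+1}\asymp\sqrt{p\delta}\asymp p/n$.

By (Inc), the average of the $[G(i+4wl)]_{j+1}$ equals $[G(i)]_{j+1}$, plus a noise of size $\sqrt{\delta'}$, plus $O(\delta')$.

In the average of the $\zeta$ terms, replace each $u_{i+4wl}$ by $u_i$. The errors are martingale differences of order $O(\sqrt{p\delta'})$. By Burkholder's inequality their average is $O(\sqrt{p\delta'/n})=O(\delta')$. What remains is an average of $n$ independent copies of a noise of size $\sqrt p$. It is a noise of size $\sqrt{p/n}\asymp\sqrt{\delta'}$. This proves (Ind) for $j+1$.

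The recursion $\delta_0=1/h$, $\delta_{j+1}\asymp\sqrt{p\delta_j}$ gives
$$
\delta_k\asymp\big(p^{2^k-1}/h\big)^{2^{-k}}\to0.
$$
So all times used stay below $s_0h$, and (Ind) proves the lemma. ∎

*Proof of Theorem 2.* Given $\varepsilon>0$, choose a finite combination
$$
K=\sum_l c_l\,g_{a_l+s_l}\odot g_{b_l+s_l},\qquad |a_l-b_l|\le r_k,\quad s_l<1,
$$
with $\|K\|=1$ and $\langle K,f\otimes f\rangle\ge J_k-\varepsilon$. Then
$$
2^{-1/2}\sum_lc_l\,G_{a_lb_l}(\lfloor s_lh\rfloor)=S(K_h)
$$
for kernels $K_h\to K$ in $L^2$. By Lemmas 4 and 1(b), replacing $G$ by its estimate changes this statistic by $o_{\mathbb P}(1)$ under both hypotheses.

Reject when the estimated statistic exceeds $z_\alpha$. By Lemma 1(a), the level tends to $\alpha$ and the limiting power lies between $\Phi(\kappa(J_k-\varepsilon)-z_\alpha)$ and $\Phi(\kappa J_k-z_\alpha)$. Let $\varepsilon\to0$ sufficiently slowly. ∎

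### 5.6 Rotations and shifts of Gaussian noise

The lower bound modifies the innovations in two ways. A rotation leaves their law unchanged, and a small shift changes it at a small entropy cost. For a linear map $D$ with values in symmetric matrices, $[D]_j$ denotes the map $\xi\mapsto[D\xi]_j$.

**Lemma 5.** Let $u,u'$ be $d\times p$ matrices whose singular values lie in a fixed compact subset of $(0,\infty)$. There is an orthogonal map $O$ of the Euclidean space $\mathbb R^{d\times p}$, measurable in $(u,u')$, such that $D=\mathcal L_{u'}O-\mathcal L_u$ satisfies
$$
\|O-I\|+\|D\|\lesssim\|u'-u\|,\qquad \|[D]_j\|\lesssim\big\|[u'u'^\top-uu^\top]_{j+1}\big\|\quad(j\ge0).
$$

*Proof.* List the entries $a\le b$ of a symmetric matrix in order of increasing lag. For symmetric $c$, the variance of $\langle c,\mathcal L_u\xi\rangle$ is $4\operatorname{tr}(c\Sigma c\,uu^\top)\asymp\|c\|^2$. So $\mathcal C(uu^\top)$ is uniformly positive definite.

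Write $\mathcal L_u=C_uE_u$, where $C_u$ is the lower triangular Cholesky factor of $\mathcal C(uu^\top)$. Then $E_u$ has orthonormal rows. Cholesky factorisation is Lipschitz on compact sets of positive definite matrices, so
$$
\|C_{u'}-C_u\|+\|E_{u'}-E_u\|\lesssim\|u'-u\|.
$$
Move the rows of $E_u$ to those of $E_{u'}$ one at a time by planar rotations, each fixing the rows already matched. There are $d(d+1)/2$ rotations. Their product $O$ satisfies $E_{u'}O=E_u$ and $\|O-I\|\lesssim\|u'-u\|$.

Now $D=(C_{u'}-C_u)E_u$. By triangularity, the rows of $C_u$ in band $j$ are those of the Cholesky factor of $\mathcal C_j(uu^\top)$, padded with zeros. Lemma 3 gives the last bound. ∎

The next estimate is standard.

**Lemma 6.** Let $\xi$ be a standard Gaussian vector and let $\varphi$ be $\frac12$-Lipschitz. Then
$$
\mathrm{KL}\big(\operatorname{Law}(\xi+\varphi(\xi))\,\|\,\operatorname{Law}(\xi)\big)\le\mathbb E\big(\|\varphi(\xi)\|^2+\|\nabla\varphi(\xi)\|^2\big).
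$$

*Proof.* The map $I+\varphi$ is a bi-Lipschitz bijection. By change of variables and Gaussian integration by parts, the divergence equals
$$
\mathbb E\big(\tfrac12\|\varphi\|^2+\operatorname{tr}\nabla\varphi-\log\det(I+\nabla\varphi)\big).
$$
Expand the logarithm and use $|\operatorname{tr}((\nabla\varphi)^n)|\le2^{2-n}\|\nabla\varphi\|^2$ for $n\ge2$. ∎

### 5.7 Coupling of two bridges

Consider two bridges $\mathbf Z,\mathbf Z'$ of the form (Br) with deterministic endpoints. Let $\ell(i),\ell'(i)$ be their means, which are linear in $i$. Put $V=\mathbf Z(N)-\mathbf Z(0)$ and $V'=\mathbf Z'(N)-\mathbf Z'(0)$.

**Lemma 7.** Fix $C_0$. Suppose that $h/C_0\le N\le h$ and, for all $i$,
$$
\|\ell(i)\|^2\le C_0p,\qquad \ell(i)\ell(i)^\top\succeq\frac p{C_0}I,\qquad \|\ell'(i)-\ell(i)\|\le C_0.\tag{Reg}
$$
Suppose also that
$$
[\Gamma'(0)-\Gamma(0)]_k=[\Gamma'(N)-\Gamma(N)]_k=[V'V'^\top-VV^\top]_k=0.\tag{End}
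$$
Then, for large $h$, the laws of $([\Gamma(i)]_0)_{i\le N}$ and $([\Gamma'(i)]_0)_{i\le N}$ have total variation distance at most
$$
C\sqrt{\nu/p},\qquad \nu=h^{1/(2^{k+1}-1)}.
$$

*Proof.* We may assume that $\nu/p$ is smaller than any given constant. In particular, $p$ is large and $h$ is at most polynomial in $p$. Set
$$
\lambda_j=\nu^{2^{k+1-j}-1}\qquad(0\le j\le k+1),
$$
so that $\lambda_0=h$, $\lambda_{k+1}=1$ and $\lambda_j=\nu\lambda_{j+1}^2$.

Generate $\mathbf Z$ by (Br) from independent innovations $\xi_i$. Generate $\mathbf Z'$ by its own recursion from modified innovations
$$
\xi_i'=O_i\xi_i+\varphi_i(\xi_i).
$$
The orthogonal map $O_i$ and the function $\varphi_i$ will depend only on $\xi_0,\dots,\xi_{i-1}$. We will make the two diagonals equal with high probability, while keeping the law of $(\xi'_i)$ close to standard Gaussian.

**Step 1. The target.** Put
$$
x_i=1-i/N,\qquad B_i=\mathbf Z(i)-\ell(i),\qquad U_i=\mathbf Z'(i)-\ell'(i)-B_i.
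$$
Let $\mathcal B$ be the ball of radius $2\sqrt{dp}$ in $\mathbb R^{d\times p}$, and let $C_1$ be a large constant. Call step $i$ *regular* if all earlier steps were regular, all earlier innovations $\xi_l$ lay in $\mathcal B$, and
$$
A_iA_i^\top\succeq\frac p{2C_0}I,\qquad \|B_i\|^2\le C_1px_i,\qquad \|U_i\|^2\le x_i.
$$
Since $A_i=\ell(i+1)+\beta_iB_i$, a regular step has $\|A_i\|\lesssim\sqrt p$ and $\|A_i'-A_i\|\lesssim1$.

At a regular step, take $O_i,D_i$ from Lemma 5 with $u=A_i/\sqrt p$ and $u'=A_i'/\sqrt p$. At other steps, put $O_i=I$, $D_i=0$ and $\varphi_i=0$. In either case,
$$
\|O_i-I\|+\|D_i\|\lesssim p^{-1/2}.\tag{Rot}
$$

Define $H_i=\sum_{j=1}^kH_i^j$ by $H_0^j=0$ and
$$
H_{i+1}^j=\beta_i\Big(1-\frac{\lambda_j}h\Big)H_i^j+\sigma_i\big([D_i\xi_i]_j-[D_i\xi_i]_{j-1}\big).\tag{H}
$$
Each $H_i$ has zero diagonal. We will choose the $\varphi_i$ so that
$$
[\Gamma'(i)-\Gamma(i)]_k=\sqrt p\,H_i\tag{Match}
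$$
holds whenever all steps $l<i$ were regular with $\xi_l\in\mathcal B$. It holds at $i=0$ by (End). Thus the diagonals agree exactly, and the discrepancy at lags in $(r_{j-1},r_j]$ is pulled towards zero at rate $\lambda_j$.

**Step 2. The bridge drift.** Let step $i$ be regular and assume (Match). Since $\|\mathbf Z'(i)-\mathbf Z(i)\|\lesssim1$ and $\|\mathbf Z(i)\|\lesssim\sqrt p$, we have $\|H_i\|\lesssim1$.

Put $Q_i=(x_iV-B_i)(x_iV-B_i)^\top$. Then
$$
A_iA_i^\top=\beta_i\Gamma(i)+(1-\beta_i)\Gamma(N)-\beta_i(1-\beta_i)Q_i.
$$
The primed version has $x_iV'-B_i-U_i$ in place of $x_iV-B_i$. By (End) and (Match),
$$
[A_i'A_i'^\top-A_iA_i^\top]_k=\sqrt p\,\Big(\beta_iH_i-\frac{F_i}h\Big),\qquad F_i=\frac{h\beta_i(1-\beta_i)}{\sqrt p}[Q_i'-Q_i]_k.\tag{Dr}
$$
Expand $Q_i'-Q_i$. The term $x_i^2(V'V'^\top-VV^\top)$ vanishes in the band by (End). Also $h(1-\beta_i)\lesssim1/x_i$ and $\|x_iV'-B_i\|+\|U_i\|\lesssim\sqrt{px_i}$. Therefore
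$$
\|F_i\|\lesssim\frac{\|(V'-V)B_i^\top\|}{\sqrt p}+\frac{\|U_i\|}{\sqrt{x_i}}\lesssim1.
$$
Set $F_i=0$ at irregular steps. The matrix $V'-V$ is deterministic and bounded, and $B_i$ has independent centred columns with bounded covariance. Hence
$$
\mathbb E\|F_i\|^2\lesssim\frac1p+\frac{\mathbb E\|U_i\|^2}{x_i}.\tag{F}
$$

**Step 3. Exact matching.** At a regular step, regard $\xi=\xi_i\in\mathcal B$ as a variable, and drop the index $i$ from the coefficients. Rotation alone would give the next point
$$
\tilde Z=A'+\sigma\Sigma^{1/2}(O\xi),\qquad \tilde\Gamma=\tilde Z\tilde Z^\top.
$$
For large $h$ and $p$, all eigenvalues of $\tilde\Gamma$ are of order $p$. The amount by which (Match) would fail is
$$
R=\sqrt p\,H_{i+1}-[\tilde\Gamma-\Gamma(i+1)]_k.
$$
By (H) and (Dr),
$$
R=\frac{\sqrt p}h\Big(F-\beta\sum_{j=1}^k\lambda_jH^j\Big)-\sigma\sqrt p\,[D\xi]_0-\sigma^2\Big[\Sigma^{1/2}\big((O\xi)(O\xi)^\top-\xi\xi^\top\big)\Sigma^{1/2}\Big]_k.
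$$
On $\mathcal B$, (Rot) gives $\|R\|\lesssim\sqrt p$ and
$$
\begin{aligned}
\frac{\|R\|}{\sigma\sqrt p}&\lesssim\frac1{\sqrt h}\Big(\|F\|+\sum_{j=1}^k\lambda_j\|H^j\|+\|(O-I)\xi\|\Big)+\|[D\xi]_0\|,\\
\frac{\|\nabla R\|}{\sigma\sqrt p}&\lesssim\|[D]_0\|+\frac1{\sqrt{hp}}.
\end{aligned}\tag{R}
$$
Here $R$ takes values in a space of fixed dimension, so the operator and Hilbert–Schmidt norms of its derivative are comparable.

Since $\|R\tilde\Gamma^{-1}\|\lesssim p^{-1/2}$, we may define $M=(I+R\tilde\Gamma^{-1})^{1/2}$ by its power series. Symmetry of $R$ gives $\tilde\Gamma M^\top=M\tilde\Gamma$, and so $M\tilde\Gamma M^\top=\tilde\Gamma+R$. Put
$$
\varphi(\xi)=\sigma^{-1}\Sigma^{-1/2}(M-I)\tilde Z.
$$
Then $\mathbf Z'(i+1)=M\tilde Z$, and (Match) holds at time $i+1$.

We have $\|M-I\|\lesssim\|R\|/p$ and $\|\nabla\tilde\Gamma\|\lesssim\sigma\sqrt p$. It follows that
$$
\|\nabla M\|\lesssim\|\nabla R\|/p+\sigma\|R\|/p^{3/2}.
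$$
The derivative of $\varphi$ has two terms. Differentiating $M$ gives a term of norm $\lesssim\|\nabla R\|/(\sigma\sqrt p)+\|R\|/p$. Differentiating $\tilde Z$ gives a term of operator norm $\lesssim\|R\|/p$ and Hilbert–Schmidt norm $\lesssim\|R\|/\sqrt p$. Thus, on $\mathcal B$,
$$
\|\varphi\|+\|\nabla\varphi\|\lesssim\frac{\|R\|+\|\nabla R\|}{\sigma\sqrt p},\qquad \|\nabla\varphi\|_{\rm op}\lesssim p^{-1/2}.
$$

Extend $\varphi$ to the whole space by composing it with the radial projection onto $\mathcal B$. The extension is $\frac12$-Lipschitz for large $p$. The projection is $1$-Lipschitz and does not increase the right sides of (R). Define the cost of step $i$ by
$$
c_i=\mathbb E\big(\|\varphi_i(\xi_i)\|^2+\|\nabla\varphi_i(\xi_i)\|^2\big).
$$
Then (R), (F) and (Rot) give
$$
c_i\lesssim\frac1h\Big(\frac1p+\frac{\mathbb E\|U_i\|^2}{x_i}+\sum_{j=1}^k\lambda_j^2\,\mathbb E\|H_i^j\|^2\Big)+\mathbb E\|[D_i]_0\|^2.\tag{Cost}
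$$

**Step 4. Descent through the bands.** Let $v_j=\max_i\mathbb E\|[D_i]_j\|^2$. The last term of (H) is conditionally centred, so
$$
\mathbb E\|H_{i+1}^j\|^2\le(1-\lambda_j/h)\,\mathbb E\|H_i^j\|^2+v_j/h.
$$
Hence $\mathbb E\|H_i^j\|^2\le v_j/\lambda_j$. This ratio is nondecreasing in $j$, so also $\mathbb E\|[H_i]_j\|^2\lesssim v_j/\lambda_j$.

By (Rot), $v_k\lesssim1/p$. For $j<k$, Lemma 5, (Dr) and $\|F_i\|\lesssim1$ give
$$
v_j\lesssim\frac1p\Big(\frac{v_{j+1}}{\lambda_{j+1}}+\frac1{h^2}\Big).
$$
Downward induction now yields $v_j\lesssim1/(p\lambda_{j+1}^2)$. Indeed, this holds for $j=k$. If it holds for $j+1$, then
$$
\frac{v_{j+1}}{\lambda_{j+1}}\lesssim\frac1{p\lambda_{j+2}^2\lambda_{j+1}}=\frac\nu p\cdot\frac1{\lambda_{j+1}^2}\le\frac1{\lambda_{j+1}^2},
$$
while $h\ge\lambda_{j+1}$. Consequently $\lambda_jv_j\lesssim\nu/p$ for $0\le j\le k$. Since $\lambda_0=h$, (Cost) becomes
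$$
c_i\lesssim\frac1h\Big(\frac\nu p+\frac{\mathbb E\|U_i\|^2}{x_i}\Big).
$$

**Step 5. Total cost.** Since $\beta_i=x_{i+1}/x_i$ and $U_0=0$, (Br) gives $U_i=x_i(\mathcal M_i+\mathcal S_i)$, where
$$
\mathcal M_i=\sum_{l<i}\frac{\sigma_l}{x_{l+1}}\Sigma^{1/2}\big((O_l-I)\xi_l\big),\qquad \mathcal S_i=\sum_{l<i}\frac{\sigma_l}{x_{l+1}}\Sigma^{1/2}\varphi_l(\xi_l).
$$
The process $\mathcal M$ is a martingale, and $\sum_{l<i}\sigma_l^2/x_{l+1}^2\le2/x_i$. By (Rot) and the Cauchy–Schwarz inequality,
$$
\mathbb E\|\mathcal M_i\|^2\lesssim\frac1{px_i},\qquad \|\mathcal S_i\|^2\lesssim\frac1{x_i}\sum_{l<i}\|\varphi_l(\xi_l)\|^2.\tag{U}
$$
Hence $c_i\lesssim h^{-1}(\nu/p+\sum_{l<i}c_l)$. There are at most $h$ steps, so the discrete Gronwall inequality gives
$$
\sum_ic_i\lesssim\nu/p.
$$

**Step 6. Conclusion.** We first bound the probability that matching stops.

Each column of $B_i$ has covariance at most $x_i\Sigma$. Also,
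$$
A_iA_i^\top\succeq\ell(i+1)\ell(i+1)^\top+\beta_i\big(\ell(i+1)B_i^\top+B_i\ell(i+1)^\top\big),
$$
and the last term has centred Gaussian entries of variance $O(p)$. By Gaussian and chi-square tail bounds, the conditions on $A_i$, $B_i$ and $\xi_i$ hold for all $i$ outside an event of probability at most $Che^{-cp}\lesssim1/p$.

If $\|U_i\|^2>x_i$ for some $i$, then $x_i\|\mathcal S_i\|^2>\frac14$ or $x_i\|\mathcal M_i\|^2>\frac14$ for that $i$. By (U) and Markov's inequality, the first possibility has total probability $\lesssim\nu/p$. For the second, apply Doob's inequality on each dyadic range of $x_i$. This gives $\lesssim(1+\log h)/p\lesssim\nu/p$.

Thus, with probability at least $1-C\nu/p$, (Match) holds for all $i\le N-1$. Together with (End), this makes the two diagonal sequences identical.

Finally, given the past, $O_i\xi_i$ is standard Gaussian. Lemma 6 applies to it with the shift $\varphi_i\circ O_i^{-1}$. By the chain rule and convexity of relative entropy, the law of $(\xi_i')_i$ has divergence at most $\sum_ic_i\lesssim\nu/p$ from the standard Gaussian law. Standard Gaussian innovations would generate the true primed bridge. Pinsker's inequality completes the proof. ∎

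### 5.8 The lower bound

*Proof of Theorem 1.* Fix $m\ge3$, and let $X$ be the matrix of block sums from Section 5.4. Its columns have a diagonal covariance $\Omega_h\to I/m$. Put
$$
W=(XX^\top-p\,\Omega_h)/\sqrt{2p}.
$$

*The limit of $W$.* A centred and normalised Wishart matrix of fixed size converges in total variation to its Gaussian limit as the degrees of freedom grow. This is a special case of Jiang and Li (2015) and Bubeck et al. (2016). So $W$ converges in total variation under $\mathbb P_0$.

Under $\mathbb P_\Delta$, take $\mu$ along the first axis. The last $p-1$ columns give the same limit in total variation. The first column adds an independent term that converges in probability to a constant. So $W$ converges in total variation here too.

Identify symmetric $2Lm\times2Lm$ matrices $K$ with step kernels on squares of side $1/m$. In the limit, $\sum_{i,j}K_{ij}W_{ij}$ is normal with variance $\|K\|_{L^2}^2$. Its mean is $0$ under the null and $\kappa\langle K,f\otimes f\rangle$ under the alternative.

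Let $\bar W$ collect these linear functionals for $K\in\mathcal V_{k,m}$. By the Neyman–Pearson lemma, tests based on $\bar W$ with asymptotic level at most $\alpha'$ have asymptotic power at most
$$
\Phi(\kappa J_{k,m}-z_{\alpha'}).\tag{NP}
$$

*Reduction to $\bar W$.* For a curve test $\psi$, define $\bar\psi(x)=\mathbb E(\psi\mid X=x)$ by means of the bridges of Section 5.4. This function is the same under both hypotheses. It is invariant under right multiplication of $x$ by an orthogonal matrix.

Fix $C_2$. Take two values $x,x'$ that both have $\|W\|\le C_2$ and have the same $\bar W$. By invariance, we may assume that
$$
x=(xx^\top)^{1/2}(I\ \ 0),\qquad x'=(x'x'^\top)^{1/2}(I\ \ 0).
$$
Both Gram matrices have eigenvalues of order $p$, and they differ by $O(\sqrt p)$. Hence $\|x'-x\|\lesssim1$.

We check the hypotheses of Lemma 7 for each of the $m$ bridges. On the $l$-th bridge, $\ell(i)=\Xi_{i/N}\,x$, where the rows of $\Xi_s$ list the block values of
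$$
(1-s)\,g_{a+l/m}+s\,g_{a+(l+1)/m},\qquad a\in\mathcal I.
$$
These are distinct translates of a nonzero compactly supported function, so they are linearly independent. By compactness, the singular values of $\Xi_s$ are bounded above and below for $s\in[0,1]$. This gives (Reg). Equality of $\bar W$ gives (End), by (Vm).

The bridges are conditionally independent, and $\nu/p\to0$ by assumption. Lemma 7 therefore gives
$$
|\bar\psi(x)-\bar\psi(x')|\lesssim\sqrt{\nu/p}\to0,
$$
uniformly over such pairs.

Set $\tilde\psi(\bar W)=\mathbb E_0(\bar\psi(X)\mid\bar W,\ \|W\|\le C_2)$, with value zero where this is undefined. On $\{\|W\|\le C_2\}$ we then have $|\bar\psi(X)-\tilde\psi(\bar W)|\lesssim\sqrt{\nu/p}$ almost surely under $\mathbb P_0$. The same holds under $\mathbb P_\Delta$, because the two laws of $X$ are equivalent. Consequently,
$$
\mathbb E_0\tilde\psi\le\alpha+\mathbb P_0(\|W\|>C_2)+o(1),
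$$
$$
\mathbb E_\Delta\psi\le\mathbb E_\Delta\tilde\psi+\mathbb P_\Delta(\|W\|>C_2)+o(1).
$$
Apply (NP) and let $C_2\to\infty$, using tightness of $W$. This gives
$$
\limsup\mathbb E_\Delta\psi\le\Phi(\kappa J_{k,m}-z_\alpha).
$$
Letting $m\to\infty$ and applying Lemma 2 proves the theorem. ∎
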